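\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage{natbib}
\usepackage{times}
\usepackage[explicit]{titlesec}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\def\NPSEM{\textsc{npsem-ie}}
\def\pr{\mathrm{pr}}
\titleformat{\section}{\normalfont\Large\bfseries\centering}{\thesection.}{1em}{\MakeUppercase{#1}}

\begin{document}

\title{\bf On a Convexity Proof of Bounds for the Pure Direct Effect}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent The pure direct effect is generally not identified when the exposure affects a confounder of the mediator and the outcome. Miles, Kanki, Meloni and Tchetgen Tchetgen bounded it by a linear program under a structural equation model with independent errors. We give a short, self-contained proof of their theorem: its conclusion is preserved by averaging, so it need only be checked at point masses. The proof requires neither a parametrization of the cross-world joint distribution nor a separate appeal to the Fr\'echet inequalities. The same idea gives their other theorem, which assumes no cross-world independence. The printed linear program admits two readings, and the proof covers both. One has a closed-form solution, and the other is sharp.
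\end{abstract}

\section{Introduction}

The pure direct effect measures how an exposure would change an outcome if each subject's mediator were held at the value it takes under the reference exposure \citep{rg1992,pearl2001}. Its usual identifying formula rests on two assumptions: that certain counterfactuals under conflicting exposures are independent, and that no confounder of the mediator and the outcome is affected by the exposure. For a binary mediator and outcome, \cite{rr2010} bounded the effect without the first assumption, and \cite{tp2014} without either. \cite{miles2015} proved two further theorems. Their Theorem 1 allows any discrete mediator and outcome. Their Theorem 2, which we treat as the main result, keeps cross-world independence and allows an exposure-induced confounder with finitely many levels. We follow the 2015 statements; the journal version is \cite{miles2017}.

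The original proof of Theorem 2 has three ingredients: (i) a representation of the target parameter, quoted from \cite{rr2010}; (ii) a parametrization of all two-way tables with given margins; and (iii) the inequalities of \cite{frechet1935} for the free cells. The closest later work is that of \citet[Proposition 2]{lb2026}, who express sharp bounds for a general confounder as optimal transport problems. The direct passage from their formulation to the matrix form of Theorem 2 again goes through (ii) and (iii). Theorem 1 was originally proved with auxiliary uniform variables and bounds for copulas. For binary variables, \cite{breum2025} apply the Fr\'echet inequalities directly to events, and that argument carries over to discrete ones.

We derive (i) from the structural equations, and replace (ii) and (iii) by one observation. The margins and parameter values that satisfy the conclusion of Theorem 2 form a convex set, so it suffices to inspect tables with a single nonzero cell. No general table is ever reconstructed from its margins, and no joint probability has to be bounded. Our claim of simplification concerns this theorem. We also prove Theorem 1 by convexity, but there the result is essentially the direct Fr\'echet argument with the proof of the inequalities built in.

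The underlying ideas are classical. Viewing a population as a mixture of deterministic types is standard in causal bounds \citep{bp1997}. The functions $\max(0,u+v-1)$ and $\min(u,v)$ are the convex and concave envelopes of $uv$ on the unit square \citep{mccormick1976,af1983}. Jensen's inequality is often applied to them when adjusting for covariates, for example by \cite{miles2015} for their Theorem 1 and by \cite{sz2026}. Here convexity is applied to the linear program as a whole, in order to prove the bounds themselves.

\section{Preliminaries}

Let $A$ be a randomized exposure taking the values $a$ and $a^*$, each with positive probability. Let $R$ be a post-exposure confounder, $M$ a mediator and $Y$ a real outcome. We write $R(a)$, $M(a)$ and $Y(a,m)$ for counterfactuals under the indicated interventions. The pure direct effect is $\gamma_0-E\{Y(a^*)\}$, where
\[
\gamma_0=E[Y\{a,M(a^*)\}]
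\]
and the nested counterfactual is assumed integrable. Randomization identifies $E\{Y(a^*)\}$, so the problem is to bound $\gamma_0$.

The nonparametric structural equation model with independent errors ($\NPSEM$) states that
\[
A=g_A(\varepsilon_A),\quad R=g_R(A,\varepsilon_R),\quad M=g_M(A,R,\varepsilon_M),\quad Y=g_Y(A,R,M,\varepsilon_Y),
\]
where the four errors are mutually independent. Counterfactuals are obtained by substitution. In particular, $R(a)=g_R(a,\varepsilon_R)$ and
\begin{equation}\label{nested}
Y\{a,M(a^*)\}=g_Y[a,R(a),g_M\{a^*,R(a^*),\varepsilon_M\},\varepsilon_Y].
\end{equation}

When $R$ has levels $1,\ldots,p$, define the observable quantities
\begin{gather*}
\alpha_r=\pr(R=r\mid A=a),\qquad \beta_s=\pr(R=s\mid A=a^*),\\
x_{rs}=E\{E(Y\mid M,R=r,A=a)\mid R=s,A=a^*\}.
\end{gather*}
As is implicit in \cite{miles2015}, we take $x_{rs}$ to be well defined whenever $\alpha_r\beta_s>0$. This means that the law of $M$ given $R=s,A=a^*$ is absolutely continuous with respect to its law given $R=r,A=a$, and that the iterated expectation is finite with $|Y|$ in place of $Y$. If $\alpha_r\beta_s=0$, then $x_{rs}$ may be given any finite value.

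We regard $p\times p$ tables, such as $x$, as vectors by listing their cells row by row. Let $e_{rs}$ be the table with a one in cell $(r,s)$ and zeros elsewhere, and let $e_r$ be the $r$th unit vector of $\mathbb{R}^p$.

Finally, we use two facts about minima and maxima. The function $\max(0,u+v-1)$ is convex while $\min(u,v)$ is concave, and
\begin{equation}\label{corners}
\max(0,u+v-1)=uv=\min(u,v)\qquad\text{for }u,v\in\{0,1\}.
\end{equation}

\section{Partial identification results}

We first state the two theorems of \cite{miles2015}, in their original order. All proofs are deferred to the Appendix. For real $c$, put
\[
\psi_c(u,v)=\begin{cases}c\min(u,v)&\text{if }c\geq0,\\ c\max(0,u+v-1)&\text{if }c<0.\end{cases}
\]

\begin{theorem}\label{thm1}
Let $M$ and $Y$ be discrete and $R$ arbitrary. With $u_{my}=\pr\{Y(a,m)=y\}$ and $v_m=\pr\{M(a^*)=m\}$,
\[
-\sum_{m,y}\psi_{-y}(u_{my},v_m)\;\leq\;\gamma_0\;\leq\;\sum_{m,y}\psi_y(u_{my},v_m).
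\]
\end{theorem}

Separating positive from negative $y$ gives the original display. The supports may be countably infinite, in which case a bound may be infinite. The inequalities need no independence assumption. The single-world assumptions of \cite{miles2015} serve to identify $u_{my}$ and $v_m$ from observed data.

For the main theorem, let $B$ be the $p^2\times(p-1)^2$ matrix whose column $(r,s)$, for $r,s<p$, is
\begin{equation}\label{B}
e_{rs}-e_{rp}-e_{ps}+e_{pp}.
\end{equation}
For $u,v\in\mathbb{R}^p$, let
\begin{equation}\label{d}
d(u,v)=\sum_{r<p}u_re_{rp}+\sum_{s<p}v_se_{ps}+(u_p+v_p-1)e_{pp}.
\end{equation}
Then $B$ and $d=d(\alpha,\beta)$ are the arrays that \cite{miles2015} display in block form. The constraints on $\delta\in\mathbb{R}^{(p-1)^2}$ have the form
\begin{equation}\label{constraints}
\max(0,u_i+v_j-1)\leq\{B\delta+d(u,v)\}_{ij}\leq\min(u_i,v_j).
\end{equation}
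We say that the \emph{restricted program} imposes (\ref{constraints}) for $i,j<p$, where the middle term is simply $\delta_{ij}$, and that the \emph{full program} imposes it for all $i,j\leq p$. Both imply $\delta\geq0$.

We need this distinction because the original display lists limits for all $p^2$ cells against a vector $\delta$ of length $(p-1)^2$. The original proof describes the restricted program, whereas \cite{lb2026} read the journal version as a transport problem equivalent to the full one.

\begin{theorem}\label{thm2}
Assume the $\NPSEM$, with $R\in\{1,\ldots,p\}$ and with $M$ and $Y$ discrete or continuous. Let $\delta_L$ minimize and $\delta_U$ maximize $x^TB\delta$ in either program, at the margins $(u,v)=(\alpha,\beta)$. Then
\[
x^T(B\delta_L+d)\;\leq\;\gamma_0\;\leq\;x^T(B\delta_U+d).
\]
\end{theorem}

The next two results describe how the programs differ, and are not used in proving either theorem. Although \cite{miles2015} recommend a numerical solver when $p>2$, the restricted program does not need one.

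\begin{corollary}\label{cor1}
Let $c_{rs}=x_{rs}-x_{rp}-x_{ps}+x_{pp}$. The restricted program gives the interval
\[
\Bigl[\,x^Td-\sum_{r,s<p}\psi_{-c_{rs}}(\alpha_r,\beta_s),\;\; x^Td+\sum_{r,s<p}\psi_{c_{rs}}(\alpha_r,\beta_s)\Bigr].
\]
\end{corollary}

The full program is sharp. This is a special case of \citet[Proposition 2]{lb2026}; we include the short proof so that the strongest reading of Theorem \ref{thm2} is covered.

\begin{corollary}\label{cor2}
Under the conditions of Theorem \ref{thm2}, every point of the interval given by the full program is the value of $\gamma_0$ in some $\NPSEM$ with the same law of $(A,R,M,Y)$.
\end{corollary}

\section{Application to a three-level confounder}

We now show by example that sharpness cannot be added to Theorem \ref{thm2} for the restricted program. In both exposure groups, let $R$ be uniform on $\{1,2,3\}$, and let $M$ be binary with $\pr(M=1\mid R=r,A)$ equal to $1/4$, $1/4$ and $3/4$ for $r=1,2,3$. Let $Y=M\,I(R=3)$. The first two rows of $x$ are zero, and the third is $(1/4,1/4,3/4)$.

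Here $x^Td=-1/12$ and all four contrasts $c_{rs}$ equal $1/2$, so Corollary \ref{cor1} gives $[-1/12,7/12]$. In the full program, the objective at the table $\pi=B\delta+d$ is $x^T\pi=1/12+\pi_{33}/2$. Since $\pi_{33}$ ranges over $[0,1/3]$, the sharp interval is $[1/12,1/4]$. For comparison, Theorem \ref{thm1} has $u_{01}=0$, $u_{11}=1/3$ and $v_1=5/12$, and gives $[0,1/3]$.

Thus the restricted program can be less informative than Theorem \ref{thm1}, despite its stronger assumptions. The reason is that it permits negative entries in the last row and column of $\pi$. The full program is therefore preferable in data analysis when $R$ has more than two levels.

\appendix
\section*{Appendix}
\subsection*{Proofs of theorems}

\begin{proof}[Proof of Theorem \ref{thm1}]
Each $\psi_y$ is concave, and (\ref{corners}) gives
\[
Y\{a,M(a^*)\}=\sum_{m,y}\psi_y\bigl[I\{Y(a,m)=y\},\,I\{M(a^*)=m\}\bigr].
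\]
At most one summand is nonzero and the left side is integrable, so we may take expectations term by term. Jensen's inequality then gives the upper bound. Replacing $Y$ by $-Y$ gives the lower bound.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm2}]
Since $\varepsilon_Y$ is independent of $(A,R,M)$, we have $E(Y\mid M=m,R=r,A=a)=E\{g_Y(a,r,m,\varepsilon_Y)\}$. Since $\varepsilon_M$ is independent of $(A,R)$, the law of $M$ given $R=s,A=a^*$ is that of $g_M(a^*,s,\varepsilon_M)$. Hence, when $\alpha_r\beta_s>0$,
\[
x_{rs}=E\bigl[g_Y\{a,r,g_M(a^*,s,\varepsilon_M),\varepsilon_Y\}\bigr].
\]
The pair $\{R(a),R(a^*)\}$ is a function of $\varepsilon_R$, and so is independent of $(A,\varepsilon_M,\varepsilon_Y)$. Its margins are therefore $\alpha$ and $\beta$, and conditioning on it in (\ref{nested}) gives
\begin{equation}\label{mean}
(\alpha,\beta,\gamma_0)=E\bigl(e_{R(a)},\,e_{R(a^*)},\,x_{R(a),R(a^*)}\bigr).
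\end{equation}

Now hold $x$ fixed, and let
\[
K=\bigl\{\bigl(u,v,x^T\{B\delta+d(u,v)\}\bigr):\ \delta\text{ is feasible at the margins }(u,v)\bigr\}.
\]
This set is convex, because $B\delta+d(u,v)$ is affine in $(\delta,u,v)$ and (\ref{constraints}) bounds its entries below by convex functions and above by concave ones.

Moreover, $K$ contains every $(e_r,e_s,x_{rs})$. If $r=p$ or $s=p$, then $d(e_r,e_s)=e_{rs}$, and we take $\delta=0$. Otherwise $d(e_r,e_s)=e_{rp}+e_{ps}-e_{pp}$, and we take the unit vector $\delta$ for which $B\delta$ is the column (\ref{B}). In both cases $B\delta+d(e_r,e_s)=e_{rs}$, which by (\ref{corners}) satisfies (\ref{constraints}) in every cell.

By (\ref{mean}), $(\alpha,\beta,\gamma_0)$ is an average of these finitely many points, so it lies in $K$. Thus $\gamma_0=x^T(B\delta+d)$ for some feasible $\delta$. It therefore lies between the minimum and the maximum, which are attained because the feasible set is compact.
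\end{proof}

\subsection*{Proofs of corollaries}

\begin{proof}[Proof of Corollary \ref{cor1}]
By (\ref{B}), $x^TB\delta=\sum_{r,s<p}c_{rs}\delta_{rs}$. In the restricted program, each $\delta_{rs}$ varies separately between $\max(0,\alpha_r+\beta_s-1)$ and $\min(\alpha_r,\beta_s)$. Choose its endpoint according to the sign of $c_{rs}$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor2}]
The feasible set is convex, so each point of the interval equals $x^T\pi$ for some $\pi=B\delta+d$ with $\delta$ feasible. By (\ref{constraints}), $\pi\geq0$. Each table (\ref{B}) has zero margins, and by (\ref{d}) the table $d$ has margins $\alpha$ and $\beta$. Hence $\pi$ is a probability table with margins $\alpha$ and $\beta$.

Replace $\varepsilon_R$ by a pair with law $\pi$, independent of the other errors. Let $g_R$ return its first coordinate under $a$ and its second under $a^*$, and keep the other three equations. The law of $(A,R,\varepsilon_M,\varepsilon_Y)$ is unchanged, and hence so are the observed law and $x$. In the new model, (\ref{mean}) gives $\gamma_0=x^T\pi$.
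\end{proof}

\end{document}
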